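\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\Large\bfseries The Price of Tolerance:\\
Sharp Evidence Budgets and Blind Sets\\ beyond Convex Drift Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitor that must stay silent under a class of benign drifts cannot see
faults close to that class. For convex classes, the distance to the class
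determines the best possible power. We show that for nonconvex classes it does
not, and we find what replaces it for faults that develop slowly, over a time
$T$, in Gaussian noise of level $\sigma$. First, let the tolerated increments
form any finite union of polytopes containing zero, in any dimension. The
frontier is governed by the least energy $E$ of tolerated round trips that can
be adjusted to advance along the fault. When $0<E<\infty$, the distance to the
class diverges, yet every monitor is blind beyond the sharp threshold
$\log T\sim5E/\sigma^2$. On the visible side we compute the exact exponent of
the trade-off between false alarms and detection, and we construct a monitor
attaining it. Second, let the tolerated motions be generated by vector fields
whose Lie algebra has constant rank. The time after which a fault becomes
invisible is polynomial in $1/\sigma$ if the fault is tangent to that Lie
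algebra, and at least exponential otherwise. Third, for chained systems, the
normal form of wheeled vehicles, we determine this time up to constants:
$\sigma^{-1}$, $\sigma^{-8/3}$ and $\sigma^{-(4k-2)/3}$ at bracket depths $2$,
$3$ and $k\ge4$. None of these impossibility results requires a benign drift to
be present. The obligation to tolerate one is enough.
\end{abstract}

\section{Introduction}

A monitor without ground truth is specified largely by what it must ignore.
Sensors age and are recalibrated, plants switch operating points, vehicles
manoeuvre, and the false-alarm guarantee has to survive all of this.
Atarmla~\cite{atarmla} formalized the obligation as a uniform size constraint
over a class $\cD$ of drift trajectories, and showed that the quantile tracker
behind adaptive conformal inference~\cite{gibbs} creates such a class through
its own gain. That paper gives two limits on every decision rule. A fault in
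$\cD-\cD$ is invisible under a suitable nuisance, and power is bounded in terms
of the Euclidean distance from the faulty trajectory to $\cD$. It reads this
distance as a complete account of detectability, leaves achievability open, and
conjectures an exact trade-off law for general tolerance classes.

We take up these questions for slow faults, and find that the general law is
not a law of distance. Suppose a monitor must tolerate jumps of any size
between $1$ and $2$, in either direction, and \emph{no gradual drift at all}.
A ramp that climbs by one unit in $T$ steps is then far from every tolerated
path: its squared distance to the class is of order $T^{1/3}$. However, a
tolerated path can jump up by $1+1/N$ and immediately down by $1$. If it does
so $N$ times, at random moments, it follows the ramp as a staircase. The stairs
are lost in the noise when $N\gg T^{2/5}$, and the round trips are lost in the
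noise when $N\ll T^{1/2}$. Both conditions can hold together, so no monitor
sees the ramp. We show that this mechanism is general, and that it is the only
one that matters for a large family of tolerance classes.

The paper has four main results.

\begin{enumerate}[leftmargin=1.6em,itemsep=0.15em]
\item \textbf{A sharp law for polyhedral tolerance.} For every finite union of
polytopes of tolerated increments and every smooth fault shape, a single
geometric quantity, the detour energy, fixes the blindness threshold with its
constant. It also fixes the exponent of the smallest false-alarm probability
compatible with detection, which an explicit monitor attains
(Theorem~\ref{thm:law}).
\item \textbf{An all-or-nothing blind set.} At a fixed noise level and for
rational polytopes, the evidence left by a slow fault either vanishes or grows
linearly in $T$. It vanishes exactly when the detour energy is finite
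(Theorem~\ref{thm:fixed}).
\item \textbf{Closure under Lie brackets.} Tolerating some vector fields blinds
every monitor to slow faults along all their iterated brackets. These are the
only faults that become invisible in polynomial time (Theorem~\ref{thm:lie}).
\item \textbf{Exact rates at every depth.} For chained systems we prove
matching upper and lower bounds on the critical fault speed
(Theorem~\ref{thm:chain}).
\end{enumerate}

The model and the convex benchmark are in Section~\ref{sec:setting}.
Section~\ref{sec:poly} treats tolerated increments and Section~\ref{sec:lie}
tolerated vector fields. Examples follow in Section~\ref{sec:ex}, earlier work
in Section~\ref{sec:related}, and consequences and limitations in
Section~\ref{sec:disc}.

\section{Setting}\label{sec:setting}

A trajectory $x$ in $\R^d$ is observed in Gaussian noise. In discrete time,
$y_t=x_t+\sigma\xi_t$ for $t=1,\dots,T$, with independent standard Gaussian
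vectors $\xi_t$. In continuous time, $dY_t=x_t\,dt+\sigma\,dW_t$ on $[0,T]$.
We write $P_x$ for the law of the observations, $|\cdot|$ for the norm of
$\R^d$, and $\|\cdot\|$ for the $\ell^2$ or $L^2$ norm over time.

A \emph{slow fault} is a trajectory $m_t=\gamma(t/T)$ with a fixed shape
$\gamma\in C^2([0,1];\R^d)$. A \emph{monitor} is any test $\phi$ based on the
whole record, possibly randomized. Its size is
$\sup_{\mu\in\cD}P_\mu(\phi=1)$ and its power is $P_m(\phi=1)$. This covers
sequential rules and all detectors fed by a self-calibrating threshold. It is
immaterial whether $\cD$ pins the initial value to $\gamma(0)$: our lower
bounds use paths that start there, and our monitors do not need the constraint.
Constants $c,C$ may depend on $\gamma$, on the class and on fixed auxiliary
parameters, but not on $T$ or $\sigma$.

In \cite{atarmla} the evidence budget counts the excess alarms of one tracker.
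Its counterpart for all monitors is
\[
\cB=\inf_Q\mathrm{KL}(P_m\,\|\,Q),\qquad
Q=\int P_\mu\,d\pi(\mu),\quad \pi\text{ a probability on }\cD .
\]
The next two statements are classical.

\begin{lemma}[mixtures bound power]\label{lem:mix}
A monitor of size at most $\alpha$ and power $\beta$ satisfies
\[
\beta\le\alpha+\sqrt{\cB/2},\qquad \beta\log(1/\alpha)\le\cB+\log2 .
\]
If $m+w$ is a random element of $\cD$ and $w'$ is an independent copy of $w$,
then also
$\beta\le\alpha+\frac12(\E\exp(\ip w{w'}/\sigma^2)-1)^{1/2}$.
\end{lemma}
\begin{proof}
Every mixture has $Q(\phi=1)\le\alpha$. Pinsker's inequality and data
processing give the first two bounds. The third follows from Cauchy--Schwarz
and $\E_{P_m}(dQ/dP_m)^2=\E\exp(\ip w{w'}/\sigma^2)$.
\end{proof}

\begin{proposition}[convex benchmark; cf.\ \cite{burnashev,gjn}]\label{prop:convex}
If $\cD$ is closed and convex, the best power at size $\alpha$ is
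$\Phi(\dist(m,\cD)/\sigma-\Phi^{-1}(1-\alpha))$.
\end{proposition}
\begin{proof}
Let $\mu^*$ be the projection of $m$ onto $\cD$. Since
$\ip{\mu-\mu^*}{m-\mu^*}\le0$ on $\cD$, the Neyman--Pearson test of $\mu^*$
against $m$ keeps its size over the whole class.
\end{proof}

For the speed class $\{\mu_0=0,\ |\mu_{t+1}-\mu_t|\le v\}$, this test detects a
ramp of slope $2v+\varepsilon$ under every tolerated nuisance as soon as
$\varepsilon T^{3/2}/\sigma\to\infty$. The frontier $2v$ of \cite{atarmla} is
therefore attained. We now leave the convex case.

\section{Detours, ledgers and the evidence budget}\label{sec:poly}

Time is discrete in this section. Let $A=A_1\cup\dots\cup A_q\subset\R^d$ be a
union of compact convex polytopes, called \emph{pieces}, with $0\in A$. Pieces
may have any dimension. The tolerance class is
\[
\cD_A=\{\mu:\ \mu_{t+1}-\mu_t\in A\text{ for all }t\}.
\]

A \emph{chain} is a sequence $x_0,\dots,x_n$ in which each step
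$a_j=x_j-x_{j-1}$ is assigned to a piece containing it. Its \emph{energy} is
$\sum_{0<j<n}|x_j|^2$. It is a \emph{loop} if $x_0=x_n=0$. A \emph{slack
direction} of a loop is a vector $p-a_j$, where $p$ lies in the piece assigned
to $a_j$. Adding a small positive multiple of it to $a_j$ gives a tolerated
path that ends slightly displaced in that direction.

Let $\cC(E)$ be the convex cone generated by the slack directions of all loops
of energy at most $E$. The \emph{detour energy} of a direction $u$, and of the
fault, are
\[
E(u)=\inf\{E\ge0:u\in\cC(E)\},\qquad
E_\gamma=\sup_{0\le s\le1}E(\gamma'(s))\in[0,\infty].
\]
The cone generated by $A_i-a$ depends only on the smallest face of $A_i$
containing $a$. Hence each $\cC(E)$ is generated by finitely many slack
directions and is closed. Moreover only finitely many cones $\cC(E)$ occur, so
$E(\cdot)$ takes finitely many values and the supremum is attained. We shall
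use Carath\'eodory's theorem in this form: a vector $x$ in a finitely generated
cone is a combination of at most $d$ generators, with coefficients in
$[0,C|x|]$.

Define two functions of $\tau\ge0$ by the following table.
\begin{center}
\begin{tabular}{ccc}
\toprule
range & $z(\tau)$ & $\kappa(\tau)$\\
\midrule
$0\le\tau\le8/19$ & $2\sqrt\tau$ & $(5\tau-1)/7$\\
$8/19\le\tau\le4/3$ & $\sqrt{30\tau+8}-5\sqrt\tau$ & $1-z(\tau)^2/2$\\
$\tau\ge4/3$ & $\sqrt\tau$ & $1/3$\\
\bottomrule
\end{tabular}
\end{center}
The function $\kappa$ is continuous, increases strictly on $[0,4/3]$, and
vanishes at $1/5$.

\begin{theorem}[sharp evidence law]\label{thm:law}
Let $E_\gamma<\infty$. Let $T\to\infty$ with
$\sigma^{-2}=(\lambda+o(1))\log T$ for some $\lambda\in[0,\infty)$, and put
$\tau=\lambda E_\gamma$.
\begin{enumerate}[label=\emph{(\roman*)},leftmargin=2.2em,itemsep=0.1em]
\item If $\tau<1/5$, then $\cB\le T^{\kappa(\tau)+o(1)}\to0$. The power of
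every monitor is at most its size plus $o(1)$.
\item If $\tau>1/5$, then $\cB=T^{\kappa(\tau)+o(1)}$. For
$0<\omega<\kappa(\tau)$, some monitor of size at most $\exp(-T^\omega)$ has
power tending to $1$. For $\omega>\kappa(\tau)$, every such monitor has power
tending to $0$.
\end{enumerate}
\end{theorem}

In both halves of the proof the critical number of detours is $T^\nu$. Put
\[
\nu=\frac{2-\kappa}5,\qquad F_1=\nu-\frac{(z-\sqrt\tau)^2}2,\qquad
F_2=2F_1-1+\frac{z^2}2 .
\]
Then $1/3\le\nu\le3/7$, $\sqrt\tau\le z\le2\sqrt\tau$, and
\begin{equation}\label{eq:F}
\min(F_1,F_2)=\kappa,\qquad F_2=\kappa\ \text{ if }\tau\le\tfrac43,\qquad
F_1=\kappa\ \text{ if }\tau\ge\tfrac8{19}.
\end{equation}
These follow by substitution. In the first range $F_1=(6-9\tau)/14$, in the
second $z\sqrt\tau-\tau/2=1-\nu$, and in the third $F_2=\tau/2-1/3$.
Throughout the proof, $\sigma$ and $\lambda$ are as in the theorem.

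\begin{proposition}[hiding the fault]\label{prop:hide}
Let $E_\gamma<E<\infty$ and $\tau=\lambda E$. Then
$\cB\le T^{\kappa(\tau)+o(1)}$. Also $\dist(m,\cD_A)^2=O(T^{1/3})$.
\end{proposition}
\begin{proof}
\emph{Construction.} Choose slack directions $g_1,\dots,g_J$ generating
$\cC(E)$, and for each a corresponding loop of energy at most $E$. Pad the
loops with zero steps to a common length $\ell$. Put
\[
M=\lceil T^{1-\nu}\rceil,\qquad L=J\ell M,\qquad
\varepsilon=L/T\asymp T^{-\nu}.
\]
Cover the horizon by $O(T^\nu)$ blocks of length $L$. If the last block
overhangs, extend $\gamma$ along its tangent; additional observations can only
increase the divergence.

The increment of $m$ over a block lies in $\cC(E)$, so it equals
$\sum_jc_jg_j$ with $0\le c_j\le C\varepsilon$. For large $T$, adding $c_jg_j$
to the appropriate step of loop $j$ gives a tolerated \emph{detour} with
displacement $c_jg_j$. Split the block into $M$ slots, each made of $J$
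subslots of length $\ell$. Draw $U_1,\dots,U_J$ independently and uniformly
from $\{1,\dots,M\}$. Run detour $j$ in subslot $j$ of slot $U_j$, and rest at
all other times. Do this independently in each block. The resulting path $\mu$
is tolerated and meets $m$ at all block boundaries.

Fix a block, with times $t=1,\dots,L$, and write
$w=\mu-m=\sum_jb_j+s$. Here $b_j$ is the unmodified loop $j$ placed in its
subslot, and
\[
s_t=m_0+\sum_jc_jg_j\mathbf 1\{t\ge t_j\}-m_t ,
\]
where $t_j$ is the time of the modified step. We have $|s_t|\le C\varepsilon$.
Since $\Pr(t_j\le t)=t/L+O(1/M)$ and $\gamma'$ is Lipschitz,
$|\E s_t|\le C(\varepsilon/M+\varepsilon^2)\le C\varepsilon^2$. Using
$\nu\ge1/3$, we obtain
\begin{equation}\label{eq:block}
\|w\|^2\le C,\qquad \|\E b_j\|^2\le E/M,\qquad
\|\E s\|^2\le CL\varepsilon^4\le C/M .
\end{equation}
Taking $\nu=1/3$ and any realization proves the distance bound. It also gives
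$\cB=O(T^{1/3}\log T)$, which settles $\tau\ge4/3$. From now on $\tau<4/3$, so
that $\kappa<1/3<\nu$.

\emph{Truncation.} Work under $P_m$ on one block, with $\xi=(y-m)/\sigma$. The
likelihood ratio of the mixture is $\Lambda=\E_U\Lambda_U$, where
$\Lambda_U=\exp(\ip w\xi/\sigma-\|w\|^2/(2\sigma^2))$. Put
$\zeta=z\sqrt{\log T}$ and
$B_j=\|b_j\|/\sigma\le(\sqrt\tau+o(1))\sqrt{\log T}$. If $\tau\le8/19$, let
$\Omega_U$ be the sure event. Otherwise let $\Omega_U$ be the event that
$\ip{b_j}\xi\le\zeta\|b_j\|$ for all $j$. Set
$\widetilde\Lambda=\E_U[\Lambda_U\mathbf 1_{\Omega_U}]$.

Under the tilt $\Lambda_U$, and for $b_j\ne0$, the variable
$\ip{b_j}\xi/\|b_j\|$ is Gaussian with variance $1$ and mean
$B_j+O(\varepsilon/\sigma)=B_j+o(1)$. So $p:=1-\E\widetilde\Lambda$ is zero in
the first case and at most $T^{F_1-\nu+o(1)}$ in the second. In both,
$p\le T^{\kappa-\nu+o(1)}$.

\emph{Second moment.} For an independent copy $U'$,
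\[
\ip w{w'}/\sigma^2=\sum_jB_j^2\,\mathbf 1\{U_j=U_j'\}+R,
\qquad |R|\le\rho:=\frac{C(L\varepsilon^2+\varepsilon)}{\sigma^2}
\le T^{1-3\nu+o(1)},
\]
and $|\E R|\le C/(M\sigma^2)$ by \eqref{eq:block}. The product
$\Lambda_U\Lambda_{U'}$ equals $\exp(\ip w{w'}/\sigma^2)$ times the density
that shifts $\xi$ by $(w+w')/\sigma$. Keep only the truncation constraints with
$U_j=U'_j$. They involve disjoint coordinates, so each such $j$ with $b_j\ne0$
contributes a factor $e^{B_j^2}$ in the first case and
$e^{B_j^2}\Phi(\zeta-2B_j+o(1))$ in the second. The function
$B^2-(2B-\zeta)_+^2/2$ increases on $[0,\zeta]$. Hence in both cases each
factor is at most
\[
G=T^{\tau-(2\sqrt\tau-z)^2/2+o(1)}=T^{F_2+1-2\nu+o(1)},
\]
where we may take $G\ge1$. By \eqref{eq:F}, $G/M=T^{\kappa-\nu+o(1)}\to0$.
Also $\rho^2\le T^{2-6\nu+o(1)}=T^{\kappa-\nu+o(1)}$. Therefore
\[
\E\widetilde\Lambda^2\le\E e^R+e^\rho\big((1+G/M)^J-1\big)
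\le1+|\E R|+\rho^2+CG/M\le1+T^{\kappa-\nu+o(1)} .
\]
It follows that
$H^2:=\E(1-\widetilde\Lambda)^2=\E\widetilde\Lambda^2-1+2p\le
T^{\kappa-\nu+o(1)}$.

\emph{Relative entropy.} On $\{\widetilde\Lambda\ge1/2\}$ we have
$-\log\Lambda\le(1-\widetilde\Lambda)+(1-\widetilde\Lambda)^2$. The
complementary event has probability at most $4H^2$, and the right side is
positive there. On it we use Jensen's inequality,
$-\log\Lambda\le C/\sigma^2+|\ip{\E w}\xi|/\sigma$. By Cauchy--Schwarz,
\[
-\E\log\Lambda\le p+H^2+CH^2/\sigma^2+2H\|\E w\|/\sigma
\le T^{\kappa-\nu+o(1)} .
\]
Summing over the $O(T^\nu)$ independent blocks completes the proof.
\end{proof}

The converse must handle every tolerated path, including paths that never rest
and paths that use cheap loops to distort local averages. We start with a
linear functional, a \emph{ledger}, that no cheap round trip can increase.

\begin{lemma}[ledger]\label{lem:ledger}
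If $0\le E<E(u)$, there are a unit vector $V$ with $\ip Vu>0$ and a radius
$r>0$ with the following property. Every chain of energy at most $E$ with
$|x_0|,|x_n|\le2r$ satisfies $\ip V{x_n-x_0}\le0$.
\end{lemma}

The proof, by separation and compactness, is in Appendix~\ref{app}.

\begin{lemma}[three traces]\label{lem:three}
Let $0<E<E_\gamma\le\infty$, let $1/3\le\nu<2/5$, and put
$N=\lfloor T^\nu\rfloor$. There are constants $c>0$ and $\ell\in\mathbb N$ and,
for large $T$, an orthogonal projection $\Pi$ of rank $3Nd$ such that, for
every $\mu\in\cD_A$, the deviation $w=\mu-m$ satisfies at least one of:
\begin{enumerate}[label=\emph{(\alph*)},leftmargin=2.2em,itemsep=0.1em]
\item $\|w\|^2\ge cT/N$;
\item at least $cN$ windows of $\ell$ consecutive times have
$\sum|w_t|^2\ge E$;
\item $\|\Pi w\|^2\ge cT/N^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $s_0$ and $E'$ with $E<E'<E(\gamma'(s_0))$. Take $V,r$ from
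Lemma~\ref{lem:ledger} at energy $E'$, and a closed interval $I\subset(0,1)$ of
positive length on which $\ip V{\gamma'}\ge c_0>0$. Inside $T\cdot I$ place
$3N$ consecutive cells of common length $h\asymp T/N$, grouped into $N$
triples. Let $\Pi$ average over each cell and vanish elsewhere. Put
$\ell=\lceil E/r^2\rceil$.

Call $t$ \emph{far} if $|w_t|>r$ and \emph{near} otherwise. An \emph{excursion}
is a maximal run of far times. It is \emph{heavy} if $\sum|w_t|^2>E$ over it.
The window of length $\ell$ beginning at the start of a heavy excursion has
$\sum|w_t|^2\ge E$.

Let $s<t$ be successive near times with no heavy excursion between them. Then
$t-s\le\ell+1$. For large $T$, the chain
$x_j=\mu_{s+j}-m_s=w_{s+j}+O(1/T)$ has energy at most $E'$ and endpoints of
norm at most $2r$. Thus $\ip V{\mu_t-\mu_s}\le0$.

Suppose that (a) and (b) fail, with $c\le1/4$. Fewer than $N/4$ triples contain
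the start of a heavy excursion. Moreover
$\sum_{t\text{ far}}|w_t|\le\|w\|^2/r<cT/(Nr)$. So at least $N/2$ triples
contain no such start and have $\sum_{t\text{ far}}|w_t|\le4cT/(N^2r)$ within
the triple. Put $\Delta=c_0h/T\asymp1/N$. For small $c$ the last bound is at
most $h\Delta/8$. In particular, for large $T$ at least half of each cell in
such a triple is near.

In such a triple, take near times $s$ in the first cell and $t$ in the third.
Summing the ledger inequality gives $\ip V{\mu_t-\mu_s}\le0$, whereas
$\ip V{m_t-m_s}\ge\Delta$. Hence $\ip V{w_s-w_t}\ge\Delta$. It follows that
either $\ip V{w}\ge\Delta/2$ at all near times of the first cell, or
$\ip V{w}\le-\Delta/2$ at all near times of the third. On that cell,
$|\sum w_t|\ge h\Delta/4-h\Delta/8$. Therefore
$\|\Pi w\|^2\ge Nh\Delta^2/128$, which gives (c) when $c$ is small.
\end{proof}

\begin{proposition}[an optimal monitor]\label{prop:mon}
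Let $0<E<E_\gamma\le\infty$ and $\tau=\lambda E>1/5$. There is a monitor with
size at most $\exp(-T^{\kappa(\tau)-o(1)})$ and power tending to $1$.
\end{proposition}
\begin{proof}
Since $\kappa>0$ we have $\nu<2/5$, and Lemma~\ref{lem:three} applies. Put
$Z=(y-m)/\sigma$ and
$p_0=\Pr(\chi^2_{\ell d}>z^2\log T)=T^{-z^2/2+o(1)}$. For each residue $i$
modulo $\ell$, consider the $n_i$ disjoint windows of length $\ell$ starting at
times congruent to $i$. Let $K_i$ count those with $\sum|Z_t|^2>z^2\log T$.
Raise an alarm if none of the three traces is found, that is, if
\begin{gather*}
\|Z\|^2\le dT+\sqrt T\log T,\qquad
\|\Pi Z\|^2\le3Nd+\sqrt N\log T,\\
K_i\le n_ip_0+\sqrt{Tp_0}\,\log T\quad\text{for all }i .
\end{gather*}
By Chebyshev's inequality the power is $1-O(\log^{-2}T)$.

Fix $\mu\in\cD_A$. A noncentral chi-square variable with $n$ degrees of freedom
and mean $n+S$ satisfies \cite[Lemma~8.1]{birge}
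\begin{equation}\label{eq:chi}
\Pr\big(\chi^2_n(S)\le n+S/2\big)\le\exp\Big(-\frac{S^2}{16(n+2S)}\Big).
\end{equation}
In case (a), apply this to $\|Z\|^2$, with $n=dT$ and $S\ge cT^{1-\nu}$. In
case (c), apply it to $\|\Pi Z\|^2$, with $n=3Nd$ and $S\ge cT^{1-2\nu}$. In
both cases $S/2$ exceeds the slack in the corresponding check. Since
$1-2\nu\ge2-5\nu=\kappa$, the alarm probability is at most $\exp(-cT^\kappa)$.

In case (b), some residue class $i$ contains at least $cN/\ell$ windows with
$\sum|w_t|^2\ge E$. Projecting the noise on the direction of $w$ shows that
each of them is counted with probability at least
$T^{-(z-\sqrt\tau)^2/2-o(1)}\gg p_0$. Every other window is counted with
probability at least $p_0$, because a chi-square variable increases
stochastically with its noncentrality. Thus $X:=\E K_i-n_ip_0$ satisfies
\[
X\ge T^{F_1-o(1)},\qquad X^2/(Tp_0)\ge T^{F_2-o(1)} .
\]
As $F_2>0$, an alarm requires $K_i\le\E K_i-X/2$ for large $T$. By Chernoff's
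bound this has probability at most $\exp(-X^2/(8(Tp_0+X)))$. Now use
\eqref{eq:F}. All estimates are uniform in $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $E\downarrow E_\gamma$ in Proposition~\ref{prop:hide} and, for (ii), let
$E\uparrow E_\gamma$ in Proposition~\ref{prop:mon}. Continuity of $\kappa$
gives the upper bound on $\cB$ and the monitors. Lemma~\ref{lem:mix} turns the
former into the limits on power, and the latter into the lower bound on $\cB$.
\end{proof}

\begin{theorem}[the blind set at fixed noise]\label{thm:fixed}
Fix $\sigma>0$ and let $T\to\infty$.
\emph{(i)} If $E_\gamma<\infty$, then $\cB\le T^{-1/7+o(1)}$.
\emph{(ii)} If $0<E_\gamma<\infty$, then nevertheless
$\dist(m,\cD_A)^2\asymp T^{1/3}$.
\emph{(iii)} If $E_\gamma=\infty$ and the pieces have rational vertices, then
$\cB\asymp T$, and some monitor has size at most $e^{-cT}$ and power tending
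to $1$.
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{thm:law} with $\lambda=0$. The upper bound in (ii) is
in Proposition~\ref{prop:hide}. For the lower bound, each alternative of
Lemma~\ref{lem:three} with $\nu=1/3$ forces $\|w\|^2\ge cT^{1/3}$. For (iii),
Appendix~\ref{app} shows that $\dist(m,\cD_A)^2\ge cT$. By \eqref{eq:chi}, the
check on $\|Z\|^2$ alone is then the required monitor, and $\cB\ge cT$ by
Lemma~\ref{lem:mix}. A constant path gives $\cB\le CT$.
\end{proof}

\begin{remark}[comparison with two-point bounds]
The confusion theorem and the projection bound of \cite{atarmla} remain true,
but neither captures this blindness. In case (ii) the projection bound becomes
vacuous, while the best power tends to the size. The confusion theorem needs a
cooperating nuisance in the faulty world. In the example of the introduction,
that nuisance would have to jump at every time step. Here the faulty world
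contains no nuisance at all.
\end{remark}

\section{The blind set of a family of vector fields}\label{sec:lie}

Time is now continuous, and tolerance may depend on the state. The hiding
construction needs very little structure.

\begin{lemma}[random detours]\label{lem:detour}
Suppose that resting is tolerated and that tolerated paths can be concatenated.
Let $K\ge\max(\sup|\gamma'|,\sup|\gamma''|)$. Suppose that for each $i<N$, the
point $\gamma(i/N)$ can be joined to $\gamma((i+1)/N)$ by a tolerated path of
duration $a$ that stays within distance $b\ge K/N$ of its start. If $T\ge2Na$,
the power of every monitor exceeds its size by at most $C\sqrt\Psi$, where $C$
depends only on $K$ and
\[
\Psi=\frac{T}{\sigma^2N^4}+\frac{T^2}{\sigma^4N^5}
+\frac{a^2b^2}{\sigma^4N}+\frac{N^2a}{T}\,e^{4ab^2/\sigma^2}.
\]
\end{lemma}
\begin{proof}
We may assume that $\Psi$ is small. In each block of length $L=T/N$, start the
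detour at an independent uniform time $U\in[0,L-a]$ and rest otherwise. Write
$w=\mu-m=s+g$, where $m+s$ is the step function that switches at time $U$
between the values of $m$ at the two ends of the block. Then $|s|\le K/N$,
while $g$ is supported in $[U,U+a]$ and $|g|\le2b$. Since
$|\Pr(U\le t)-t/L|\le a/L$, we get $|\E w_t|\le K/N^2+5ab/L$.

Let $Z=\ip w{w'}/\sigma^2$ on this block, and put
$\rho=(K^2L/N^2+4Kab/N)/\sigma^2$. Then $N\rho^2\le C\Psi$, so $\rho\le1$. We
have $|Z|\le\rho$ unless $|U-U'|\le a$. That event has probability at most
$4a/L$, and on it $|Z|\le\rho+4ab^2/\sigma^2$. The quantity $e^Z-1-Z$ is at
most $Z^2$ when $|Z|\le1$, and at most $e^{|Z|}$ always. Hence
\[
\E e^Z\le1+\frac{\|\E w\|^2}{\sigma^2}+\rho^2
+\frac{4a}L\,e^{1+4ab^2/\sigma^2}\le1+\frac{C\Psi}N .
\]
Multiply over the blocks and apply Lemma~\ref{lem:mix}.
\end{proof}

For fixed $a,b,\sigma$, the choice $N\asymp T^{3/7}$ gives $\Psi=O(T^{-1/7})$.
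So bounded detours suffice for blindness in any such class. Small detours make
it set in much sooner.

Let $X_1,\dots,X_q$ be smooth vector fields on $\R^d$. Let $\cD_X$ consist of
the solutions of $\dot\mu=\sum_iu_i(t)X_i(\mu)$ with measurable inputs
$|u_i|\le1$. Write $\mathcal L(x)$ for the span at $x$ of the fields and all
their iterated brackets. We assume that its dimension is constant on a
neighbourhood of $\gamma([0,1])$.

\begin{theorem}[Lie closure]\label{thm:lie}
\emph{(i)} Suppose $\gamma'(s)\in\mathcal L(\gamma(s))$ for all $s$. Choose
$k\ge4$ such that brackets of length at most $k$ span $\mathcal L$ along
$\gamma$. For $\sigma\le1$, the power of every monitor exceeds its size by at
most
\[
C\big(T\sigma^{(4k-2)/3}\big)^{-1/(4k)} .
\]
\emph{(ii)} Suppose $\gamma'(s_0)\notin\mathcal L(\gamma(s_0))$ for some $s_0$,
and the fields are bounded. There are $c>0$ and monitors whose size tends to
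$0$ and whose power tends to $1$ as $\sigma\to0$, uniformly over
$1\le T\le\exp(c/\sigma^2)$.
\end{theorem}
\begin{proof}
(i) Such a $k$ exists by compactness. By Frobenius' theorem $\gamma$ lies in
one leaf of $\mathcal L$. We use the following form of the ball--box estimate
\cite{nsw} on that leaf. If brackets of length at most $k$ span the tangent
space along a compact set, then two points of the set at small distance
$\varepsilon$ are joined by a path with bounded inputs and duration at most
$C\varepsilon^{1/k}$. So Lemma~\ref{lem:detour} applies with
$a,b\asymp N^{-1/k}$.

Put $R=T\sigma^{(4k-2)/3}$, which we may assume large, and take
$N=\lceil\sigma^{-2k/3}R^{1/2}\rceil$. Then $ab^2/\sigma^2\le C$. Up to
constants, the four terms of $\Psi$ are at most
\[
\sigma^{(4k-4)/3}R^{-1},\qquad\sigma^{(2k-8)/3}R^{-1/2},\qquad
\sigma^{(2k-4)/3}R^{-1/2},\qquad R^{-1/(2k)} .
\]
The last estimate also gives $T\ge2Na$. Thus $\Psi\le CR^{-1/(2k)}$.

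(ii) Frobenius' theorem gives a smooth function $V$ near $\gamma(s_0)$ with
$X_iV=0$ for all $i$ and $(V\circ\gamma)'(s_0)\ne0$. While a tolerated path
stays in this neighbourhood it keeps $V$ constant, and the fault does not. So
there is $r>0$, independent of $T$, such that $\sup_t|\mu_t-m_t|>r$ for all
$\mu\in\cD_X$. The deviations are uniformly Lipschitz. Divide $[0,T]$ into
cells whose length is of a small fixed order; then $\mu-m$ has an average of
norm greater than $r/2$ on some cell. Raise an alarm if all cell averages of
$dY-m\,dt$ have norm at most $r/4$. The size is at most $Ce^{-c'/\sigma^2}$ and
the miss probability is at most $CTe^{-c'/\sigma^2}$.
\end{proof}

The exponent in (i) cannot be improved. Consider the \emph{chained system} on
$\R^{k+1}$,
\begin{equation}\label{eq:chain}
\dot x_0=u_0,\qquad\dot x_1=u_1,\qquad
\dot x_j=x_{j-1}u_0\quad(2\le j\le k),\qquad|u_0|,|u_1|\le1,
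\end{equation}
and the fault $\gamma(s)=(0,\dots,0,s)$, which points along a bracket of
length $k$.

\begin{theorem}[critical duration at depth $k$]\label{thm:chain}
Put $T_2=\sigma^{-1}$, $T_3=\sigma^{-8/3}$, and $T_k=\sigma^{-(4k-2)/3}$ for
$k\ge4$. Let $\sigma\to0$ with $T\ge1$. If $T/T_k\to\infty$, the power of every
monitor is at most its size plus $o(1)$. If $T/T_k\to0$, some monitor has size
tending to $0$ and power tending to $1$.
\end{theorem}
\begin{proof}
The functions $V_j=\sum_{i=0}^{j-1}(-x_0)^ix_{j-i}/i!$ equal $x_j$ when
$x_0=0$. Along \eqref{eq:chain} their derivatives telescope to
\begin{equation}\label{eq:V}
\dot V_j=\frac{(-x_0)^{j-1}}{(j-1)!}\,u_1 .
\end{equation}

For $k\ge4$, blindness is Theorem~\ref{thm:lie}(i). For $k=2,3$ we use frequent
detours with random signs. Let $\epsilon_1,\epsilon_2$ be independent uniform
signs. Take $u_1=\epsilon_1$ on $[0,a]$ and $u_1=-\epsilon_1$ on $[a,2a]$. Let
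$f(t)=af_0(t/a)$, where $f_0\ne0$ is a fixed $1$-Lipschitz function on $\R$
supported in $[0,1]$. For $k=2$, choose $f_0\ge0$ and set $x_0=-\epsilon_1f$.
For $k=3$, choose $\int f_0=0$ and let $x_0$ be $\epsilon_2f$, translated to
the half on which $u_1=1$. By \eqref{eq:V}, the detour returns
$x_0,\dots,x_{k-1}$ to zero and advances $x_k$ by $c_ka^k$, for a constant
$c_k>0$.

Take $N=\lfloor cT^{k/(k-1)}\rfloor$ and $c_ka^k=1/N$. For small $c$ we have
$2a\le T/N\le Ca$ and $a\asymp T^{-1/(k-1)}$. Start one detour at the beginning
of each block of length $T/N$, with independent signs. On a block, $|w|\le Ca$.
The first two coordinates of $w$ have mean zero and the others are $O(a^2)$.
Hence $\|\E w\|^2\le Ca^5$ and $|\ip w{w'}|\le Ca^3$. The hypothesis
$T/T_k\to\infty$ means $a^{6-k}/\sigma^4\to0$, and implies $a^3/\sigma^2\to0$.
Over the whole horizon,
\[
\log\E\exp(\ip w{w'}/\sigma^2)\le
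Ca^{-k}\big(a^5/\sigma^2+a^6/\sigma^4\big)\to0 ,
\]
and Lemma~\ref{lem:mix} applies.

For detection, \eqref{eq:V} shows that a tolerated path with nearly the same
endpoints as the fault has $\int_0^T|x_0|^{k-1}dt\ge1/2$, whereas the fault has
$x_0=0$. Appendix~\ref{app} gives a test that separates the two when
$T/T_k\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

\textbf{Regime switches.} Let $d=1$ and
$A=\{0\}\cup[\delta,\delta+\eta]\cup[-\delta-\eta,-\delta]$ with
$\delta,\eta>0$. The loop $0,\delta,0$ has slack in both directions, and every
nonconstant loop has energy at least $\delta^2$. So $E_\gamma=\delta^2$ for
every nonconstant fault shape, and the threshold is
$\log T\sim5\delta^2/\sigma^2$. If $\eta=0$ there is no slack, and
Theorem~\ref{thm:fixed}(iii) applies after rescaling. At fixed noise, any
uncertainty in the size of the tolerated jump turns linear evidence into
vanishing evidence.

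\textbf{Speed limits with recalibration.} Let $A=[-v,v]\cup\{\pm\delta\}$ with
$\delta>v>0$. Consider the trajectory $vt+t/T$, which exceeds the speed limit
at every step. Subtracting $vt$ replaces $A$ by
$[-2v,0]\cup\{\delta-v,-\delta-v\}$. An upward jump followed by a gradual
descent is a loop with upward slack, so the trajectory is invisible as
$T\to\infty$ at fixed noise. Without the two jumps it leaves evidence of
order $T$.

\textbf{Side slip.} After a local change of coordinates and inputs,
\eqref{eq:chain} describes a unicycle for $k=2$, a car for $k=3$, and a car
with $k-3$ trailers in general \cite{murray,sordalen}. The fault is a sideways
creep, which the kinematics forbid outright. With noise added in the chained
coordinates, a unit creep is nevertheless invisible at speeds well below
$\sigma$ for the unicycle, $\sigma^{8/3}$ for the car, and $\sigma^{14/3}$ with
one trailer.

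\section{Related work}\label{sec:related}

\textbf{Adaptive monitoring.} The tolerance model and the questions answered
here come from \cite{atarmla}. Gui, Barber and Ma~\cite{gui} study what a
long-run coverage constraint costs on i.i.d.\ data. Minato et
al.~\cite{minato} show how an adaptive classifier erases the error signal read
by a drift detector. Our limits hold even for a detector that sees the raw
observations and knows the fault in advance.

\textbf{Composite nulls.} Testing a composite null is governed by the convex
hull of its laws~\cite{kraft}, and $\cB$ is the reverse information projection
distance used in safe testing~\cite{safe}. For convex sets of Gaussian means,
the closest pair decides \cite{burnashev,gjn}. Sharp change-detection bounds
for composite pre-change laws are expressed through a divergence per
observation~\cite{ram}. In Theorem~\ref{thm:law} that rate is zero, and the
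task is to determine the sublinear budget.

\textbf{Sparse and nonparametric detection.} The truncated second moment and
the exceedance counts are tools of Ingster~\cite{ingster} and of Donoho and
Jin~\cite{dj}. The exponents $F_1,F_2$ are those of sparse Gaussian mixtures;
see also \cite{caiwu,ligo}. Placing one pulse at a random position in each
block is a device of covert communication~\cite{bloch}. The multiscale $L^p$
test in the appendix follows the methods of \cite{is,ls}. In those problems the
sparsity or smoothness of the signal is part of the model. Here the tolerated
path chooses how many detours to make and of what shape. The new steps are the
use of detours to imitate a forbidden slow motion, the identification of their
energy as the governing quantity, and the proof in Lemma~\ref{lem:three} that
no tolerated path can do better.

\textbf{Geometric fault detection.} The geometric theory
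\cite{massoumnia,depersis} asks when a residual generator can be decoupled from
disturbances in a noise-free model, and its nonlinear version relies on
involutive distributions. Theorem~\ref{thm:lie} is a statistical counterpart
for driftless systems with observed state. It shows that, against slow faults,
passing to the involutive closure is forced on every detector. Approximating
forbidden paths by admissible ones is a classical subject in sub-Riemannian
geometry \cite{nsw,jean}. We borrow its connection estimate, but we approximate
the law of the observations, which is possible even when no single admissible
path is close in noise units.

\section{Discussion}\label{sec:disc}

\textbf{What a tolerance specification gives up.} A list of benign motions also
excuses the slow faults that those motions can reproduce through detours. The
detours may look nothing like the fault, and they need never occur. A large
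distance between a fault and a nonconvex tolerated class is therefore no
assurance that the fault can be detected.

\textbf{Design consequences.} A specification can be audited before any monitor
is built, by computing the cones $\cC(E)$ or the distribution $\mathcal L$. The
examples also suggest a remedy. If recalibrations are logged and subtracted,
they no longer need to be tolerated, and linear evidence returns.

\textbf{Limitations.} The noise is Gaussian with known level. The optimal
monitors are designed for a specified fault trajectory, and we do not study
adaptation to an unknown shape or onset; the impossibility results apply to
that harder problem as well. Theorem~\ref{thm:law} determines exponents and
leaves the critical point $\tau=1/5$ undecided. Exact polynomial rates are
proved for chained systems only. Of the four quantities in the conjecture of
\cite{atarmla}, we relate the false-alarm level, the evidence and the blind
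set. We do not treat the fluctuation of the alarm count.

\textbf{Outlook.} Two problems remain in the geometric setting: the exact
exponent for a general family of vector fields, and the corresponding theory
for systems with autonomous dynamics and partial observation.

\appendix
\section{Deferred arguments}\label{app}

\textbf{Proof of Lemma~\ref{lem:ledger}.} Choose $E<E'<E(u)$. Since $u$ lies
outside the closed convex cone $\cC(E')$, there is a unit vector $V$ with
$\ip Vu>0$ and $\ip V\cdot\le0$ on $\cC(E')$. If no radius works, there is a
sequence of chains of energy at most $E$, with endpoints tending to $0$ and
$\ip V{x_n-x_0}>0$. We first shorten these chains to bounded length.

Call a step \emph{soft} if its piece contains $0$, and \emph{hard} otherwise.
Hard steps have norm at least some $\delta_0>0$. Far enough along the sequence,
each hard step is therefore adjacent to an interior point of norm at least
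$\delta_0/2$. So there are at most $8E/\delta_0^2$ hard steps. They cut the
chain into at most $n_0=1+8E/\delta_0^2$ runs of soft steps.

Fix a small $r_1>0$. In each run that visits the ball $\{|x|\le r_1\}$,
consider the portion between the first and the last visit. Its displacement has
norm at most $2r_1$ and lies in the cone generated by the vertices of the
pieces containing $0$. By Carath\'eodory's theorem it is a sum of at most $d$
multiples of such vertices, with coefficients in $[0,Cr_1]$. For small $r_1$
these multiples are themselves soft steps, and we substitute them for the
portion. The endpoints of the chain are unchanged. The energy increases by at
most $Cn_0r_1^2$, which is below $E'-E$ for small $r_1$. Once its endpoints lie
in the ball, the new chain has at most $E/r_1^2+n_0(d+1)$ points.

Pass to a subsequence with constant length and constant assigned pieces, along
which the steps $a_j$ converge to limits $a_j^*$. These limits form a loop of
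energy at most $E'$. For every chain in the subsequence,
$x_n-x_0=\sum_j(a_j-a_j^*)\in\cC(E')$. This contradicts
$\ip V{x_n-x_0}>0$.\qed

\medskip
\textbf{The distance in Theorem~\ref{thm:fixed}(iii).} Let $\cC_\infty$ be the
largest of the cones $\cC(E)$. We claim that for some $r>0$, every chain
displacement of norm at most $r$ lies in $\cC_\infty$.

The displacement belongs to a Minkowski sum $S=\sum_in_iA_i$, where $n_i$
counts the steps assigned to $A_i$. The support function $h_S$ is linear on
each cone of the normal fan of $A_1+\dots+A_q$. Choose a finite set $G$ of
integer generators for these cones. Whatever the $n_i$ are,
\[
S=\{x:\ip gx\le h_S(g)\text{ for all }g\in G\}.
\]
If $D$ is a common denominator of the vertices, then
$h_S(g)\in D^{-1}\mathbb Z$. Take $r<1/(D\max_G|g|)$. If $S$ contains a point
of norm at most $r$, then every $h_S(g)$ exceeds $-1/D$ and is thus
nonnegative. So $0\in S$, and there is a loop using the same pieces as the
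chain. Subtracting the steps of this loop writes the displacement as a sum of
slack directions, which proves the claim.

Since $E_\gamma=\infty$, some $\gamma'(s_0)$ lies outside $\cC_\infty$. Choose
a unit vector $V$ that is nonpositive on $\cC_\infty$, and an interval $I$ on
which $\ip V{\gamma'}\ge c_0>0$ and $\gamma(I)$ has diameter at most $r/3$. Let
$s$ be in the first third of $T\cdot I$ and $t$ in the last third. Either
$\max(|w_s|,|w_t|)>r/3$, or $|\mu_t-\mu_s|\le r$. In the latter case the claim
gives $\ip V{w_s-w_t}\ge c_0|I|/3$. Summing over order $T$ disjoint pairs gives
$\|w\|^2\ge cT$.\qed

\medskip
\textbf{The monitor of Theorem~\ref{thm:chain}.} The monitor raises an alarm
when all the checks below pass. Put $p=k-1$ and fix a small $\eta\in(0,1/3)$.

\emph{Endpoints.} Check that, on both $[0,\eta]$ and $[T-\eta,T]$, every
coordinate of $dY-m\,dt$ has average at most $\eta$ in absolute value. The
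fault passes with probability tending to $1$. A tolerated path for which one of
the corresponding averages of $\mu-m$ exceeds $2\eta$ in absolute value passes
with probability tending to $0$, uniformly. For any other tolerated path,
induction along \eqref{eq:chain} gives $|x_j|\le3\eta$ on both windows for
$j<k$. Also $x_k$ is within $4\eta$ of $0$ on the first window and of $1$ on
the second. For small $\eta$, the function $V_k$ therefore increases by at
least $1/2$. By \eqref{eq:V}, the $1$-Lipschitz function $x=x_0$ satisfies
\begin{equation}\label{eq:Lp}
\int_0^T|x|^p\,dt\ge\tfrac12 .
\end{equation}
It remains to separate \eqref{eq:Lp} from $x=0$.

For a partition of $[0,T]$ into $n=T/h$ equal cells, let $\Pi_h$ denote
averaging over cells. Let $Z^h\in\R^n$ list the increments of coordinate $0$ of
$Y$ over the cells, divided by $\sigma\sqrt h$. Then $Z^h$ is a standard
Gaussian vector plus a mean $\theta^h$, and
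$|\theta^h|^2=\|\Pi_hx\|^2/\sigma^2$.

\emph{The cases $p=1,2$.} By \eqref{eq:Lp}, $\|x\|^2\ge T^{1-2/p}/4$. Take $h$
between $T^{-1/p}/6$ and $T^{-1/p}/3$. Since $|x-\Pi_hx|\le h$, we get
$|\theta^h|^2\ge S:=T^{1-2/p}/(8\sigma^2)$. Check that $|Z^h|^2\le n+S/2$. The
ratio $S/\sqrt n$ is of order $T^{-2}\sigma^{-2}$ for $p=1$ and
$T^{-3/4}\sigma^{-2}$ for $p=2$, so it diverges when $T/T_k\to0$. Both error
probabilities vanish, by Chebyshev's inequality and \eqref{eq:chi}.

\emph{The case $p\ge3$.} Put $\Gamma=(T_k/T)^{1/4}\to\infty$. Take $h_0$
between $\sigma^{2/3}/2$ and $\sigma^{2/3}$, and set $h_l=2^{-l}h_0$ and
$n_l=T/h_l$. With $\xi$ a standard Gaussian variable, check that
\[
\sum_j|Z^{h_0}_j|^p\le n_0\E|\xi|^p+\Gamma\sqrt{n_0},\qquad
|Z^{h_l}|^2\le n_l+\Gamma l\sqrt{n_l}\quad\text{for all }l\ge1 .
\]
Under the fault, Chebyshev's inequality bounds the total probability of failure
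by $C/\Gamma^2$.

If $|\theta^{h_l}|^2\ge2\Gamma l\sqrt{n_l}$ for some $l\ge1$, that check passes
with probability at most $C/\Gamma$. Suppose next that
$S:=\sum_j|\theta_j^{h_0}|^p\ge2\Gamma\sqrt{n_0}$. Symmetry and Clarkson's
inequality give $\E|\theta+\xi|^p\ge\E|\xi|^p+|\theta|^p$, so the mean of the
first statistic exceeds $n_0\E|\xi|^p$ by at least $S$. By the Gaussian
Poincar\'e inequality its variance is at most
$C(n_0+\sum_j|\theta_j^{h_0}|^{2p-2})\le C(n_0+S^{2-2/p})$. So the first check
passes with probability at most $C\Gamma^{-2/p}$.

Finally, suppose that neither case occurs. Then
$\|\Pi_{h_0}x\|_p^p\le C\Gamma\sqrt T\,h_0^{p+1/2}$. The differences
$d_l=\Pi_{h_l}x-\Pi_{h_{l-1}}x$ satisfy $|d_l|\le2h_l$ and
$\|d_l\|^2\le2\Gamma l\sigma^2\sqrt{n_l}$. Since $\sigma^2\asymp h_0^3$,
\[
\|d_l\|_p^p\le C\Gamma\,l\,2^{-l(p-5/2)}\sqrt T\,h_0^{p+1/2}.
\]
Summing in $L^p$ gives
$\|x\|_p^p\le C\Gamma(Th_0^{2p+1})^{1/2}\le C\Gamma(T/T_k)^{1/2}=C/\Gamma$.
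For large $\Gamma$ this contradicts \eqref{eq:Lp}.\qed

\end{document}
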